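\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\uv}{\underline{V}}
\newcommand{\uq}{\underline{Q}}
\newcommand{\re}{\mathrm{ref}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{How Simply Can Offline Two-Player Zero-Sum\\ Markov Games Be Solved?}
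\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cui and Du that, under unilateral concentration, $n$ offline trajectories suffice to solve a two-player zero-sum Markov game up to a duality gap of $\tO(\sqrt{C^*SABH^3/n})$. Earlier proofs of rates of this kind estimate a variance at every timestep and then control the sum of these variances. Ours contains no variance. We run value iteration with a bonus inversely proportional to the sample count, and pass exponential moments through the Bellman recursion using Markov's and Jensen's inequalities. The argument needs no burn-in, gives $\max\{A,B\}$ in place of $AB$, and also covers uniform concentration and turn-based games.
\end{abstract}

\section{Introduction}

In offline multi-agent reinforcement learning (RL), agents must learn to play from a fixed record of past interactions. The basic competitive model is the two-player zero-sum Markov game, with $S$ states, $A$ and $B$ actions and horizon $H$. The learner receives $n$ trajectories of an unknown exploration strategy and must return an approximate Nash equilibrium (NE).

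\citet{cui2022a} identified the coverage condition for this task. Called \emph{unilateral concentration}, it asks the data to cover every strategy pair in which one player keeps to an NE strategy. They showed that the condition cannot be relaxed. Their main theorem says that under it an efficient algorithm attains the duality gap
\begin{equation}\label{eq:target}
\tO\Big(\sqrt{C^*SABH^3/n}\Big)\qquad\text{whenever } n\ge C^*SABH^4,
\end{equation}
where the coverage coefficient $C^*$ is unknown to the learner.

Most of the work lies in obtaining the optimal power of $H$. The original proof uses a pilot algorithm, a reference advantage decomposition and two Bernstein-type bonuses. The simplest later route that we know is that of \citet{li2024} for Markov decision processes (MDPs), carried over to discounted games by \citet{yan2024}. It dispenses with the reference function. It still needs Bernstein's inequality, a comparison of empirical and true variances, a Cauchy--Schwarz step, a total variance bound for the estimated values, and a self-bounding inequality. This leads us to ask:
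\begin{center}
\emph{Can the optimal dependence on the horizon be proved without analyzing any variance?}
\end{center}

\subsection{Main Contributions}

$\bullet$ We prove \eqref{eq:target} with none of the five steps just listed. The complete proof (Appendix~\ref{apx:proof}) consists of one concentration lemma and two short inductions. The algorithm runs in polynomial time and knows neither $C^*$ nor the exploration strategy.

\smallskip\noindent
$\bullet$ The bound holds for every $n\ge2$ and has $\max\{A,B\}$ in place of $AB$. The sharper rates of \citet{cui2022a} for uniform concentration and for turn-based games follow from the same theorem in one line each.

\smallskip\noindent
$\bullet$ Our algorithm differs from Algorithm~2 of \citet{cui2022a}, for which \eqref{eq:target} was stated. A change is necessary to obtain the whole range of $n$: Appendix~\ref{apx:original} gives a two-state game in which that algorithm misses the rate when $n$ is of order $C^*SABH^4$. This example plays no part in our proof.

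\smallskip\noindent
\textbf{Main Techniques.} Up to an error $\iota/(\lambda m)$, where $\iota$ is a logarithmic factor, the average of $m$ independent copies of $Y$ lies between
\[
-\lambda^{-1}\log\E e^{-\lambda Y}\qquad\text{and}\qquad\lambda^{-1}\log\E e^{\lambda Y}.
\]
This is the first line of the proof of Bernstein's inequality, and we stop there. Exponential moments compose exactly along a trajectory, so $H$ such bounds combine into a bound on an exponential moment of the total reward $R$. Only then do we expand the exponential. Since $0\le R\le H$, the expansion costs $\lambda H^2$, and it is paid once per trajectory instead of once per timestep.

\subsection{Related Work}

\paragraph{Offline zero-sum Markov games.} Unilateral coverage was introduced by \citet{cui2022a} and, for linear games, by \citet{zhong2022}. The factor $AB$ was reduced to $A+B$ by \citet{cui2022b}, with $H^4$ in place of $H^3$, and by \citet{yan2024}, with the optimal horizon dependence and no burn-in for discounted games with independent transitions. As in these works, we use that a best response can be taken deterministic. Our rate is the finite-horizon counterpart of the rate of \citet{yan2024}, so our contribution is the proof.

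\paragraph{Offline single-agent RL.} Pessimistic value iteration was analyzed by \citet{jin2021} and \citet{rashidinejad2021}. \citet{xie2021} reached the minimax rate with a reference function, and \citet{li2024} removed both the reference function and the burn-in; see \citet{chen2026} for a recent account. We borrow the two-fold subsampling of \citet{li2024}, with a simpler threshold, to decouple the timesteps.

\paragraph{Inverse-count bonuses and exponential moments.} In online RL, \citet{lee2025} showed that a bonus proportional to the inverse visit count is minimax optimal, although the resulting values are only approximately optimistic. Our bonus is the pessimistic version of theirs. Their analysis uses Freedman's inequality and sums of variances. The exponential Bellman recursion comes from risk-sensitive control \citep{howard1972}, and \citet{fei2021} unroll it with additive errors, as we do, to bound risk-sensitive regret. \citet{odonoghue2021} uses exponential utilities for Bayesian exploration. What we add is the observation that, with an inverse-count bonus, ordinary value iteration is squeezed between the risk-seeking and the risk-averse recursions, and that this alone yields the optimal rate.

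\section{Preliminaries}

\subsection{Zero-Sum Markov Games}

The game has a state set $\cS$ and action sets $\cA$ and $\cB$, of sizes $S$, $A$ and $B$. It starts from a fixed state $s_1$. At timestep $h\in[H]$, the max player picks $a_h$ and the min player picks $b_h$. Writing $x_h=(s_h,a_h,b_h)$, the reward is $r_h(x_h)\in[0,1]$ and the next state is $s_{h+1}\sim P_h(\cdot|x_h)$. Both $r$ and $P$ are unknown.

Strategies $\mu$ and $\nu$ consist of decision rules $\mu_h(\cdot|s)$ and $\nu_h(\cdot|s)$, which are distributions on $\cA$ and $\cB$. In a \emph{turn-based} game the decision rule of the min player may also depend on $a_h$. With $R=\sum_{h=1}^H r_h(x_h)$, let
\[
V^{\mu,\nu}=\E_{\mu,\nu}R,\qquad V^{\mu,*}=\min_\nu V^{\mu,\nu},\qquad V^{*,\nu}=\max_\mu V^{\mu,\nu},\qquad \Gap(\mu,\nu)=V^{*,\nu}-V^{\mu,*}.
\]
An NE is a pair $(\mu^*,\nu^*)$ with zero gap. One always exists \citep{shapley1953}, and all NEs have the same value $V^*$. In a turn-based game, backward induction gives a deterministic NE.

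\subsection{Offline Data and Coverage}

The dataset $\D$ consists of $n\ge2$ independent trajectories of an exploration strategy $\rho$. Transitions within a trajectory are dependent. Let $d_h^\pi(x)$ be the probability that $x_h=x$ under $\pi$. We call $\pi$ \emph{covered} if $d_h^\pi(x)>0$ implies $d_h^\rho(x)>0$.

\begin{assumption}\label{asp:unilateral}
(Unilateral concentration) For some NE $(\mu^*,\nu^*)$, every pair of the form $(\mu^*,\nu)$ or $(\mu,\nu^*)$ is covered.
\end{assumption}

\begin{assumption}\label{asp:uniform}
(Uniform concentration) There is $d_m>0$ such that $d_h^\rho(x)\ge d_m$ for every $(h,x)$ that some strategy pair can reach.
\end{assumption}

\paragraph{Notations.} We write $\lor$ and $\land$ for maximum and minimum, and set $0/0=0$ and $t/0=\infty$ for $t>0$. The symbol $\tO$ hides polylogarithmic factors in $H,S,A,B,n$ and $1/\delta$.

\section{An Impossibility Result}

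For completeness, we recall why Assumption~\ref{asp:unilateral} cannot be relaxed even by a single deviation. The statement and the example are those of \citet{cui2022a}.

\begin{theorem}
There are two games with $H=S=1$ and $A=B=2$, and an exploration strategy $\rho$, with the following properties. In each game, all deterministic unilateral deviations from the NE except one are covered, with density ratio at most $3$. For every algorithm and every $n$, in one of the games the output has gap at least $1/4$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Take the reward matrices
\[
\begin{pmatrix}1/4&1/2\\0&3/4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/4&1/2\\1&3/4\end{pmatrix},
\]
whose NEs are the entries $(1,1)$ and $(2,2)$, respectively. Let $\rho$ be uniform on the three entries other than $(2,1)$. The coverage claim holds, and the data have the same law in both games. Suppose the output plays row $2$ with probability $p$ and column $2$ with probability $q$. Deviating to row $1$ and column $1$ shows that its gap in the first game is at least $(p+q)/4$. Deviating to row $2$ and column $2$ shows that its gap in the second is at least $1/2-(p+q)/4$. Thus every output has gap at least $1/4$ in one of the games.
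\end{proof}

\section{A Simple Algorithm under Unilateral Concentration}\label{sec:main}

We now turn to sufficiency. All of our bounds come from a single measure of coverage, the sum of the density ratios.

\begin{definition}
(Coverage coefficients) For an NE $(\mu^*,\nu^*)$, let
\[
C^*=\max_{h,\pi}\max_x\frac{d_h^\pi(x)}{d_h^\rho(x)},\qquad K=\max_{h,\pi}\sum_x\frac{d_h^\pi(x)}{d_h^\rho(x)}.
\]
In $C^*$, the pair $\pi$ ranges over all $(\mu^*,\nu)$ and $(\mu,\nu^*)$. In $K$, it ranges over those in which the deviating strategy, $\nu$ or $\mu$, is deterministic.
\end{definition}

Note that $K\ge1$. The results below hold for any choice of the NE, in particular for the one minimizing $C^*$, which is the choice of \citet{cui2022a}.

\subsection{Value Iteration with an Inverse-Count Bonus}

Fix $\delta\in(0,1)$ and set
\[
\Lambda=\big\{2^{-j}/H:\ j=0,1,\dots,\lceil\log_2n\rceil\big\},\qquad \iota=\log\big(6|\Lambda|HSAB/\delta\big).
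\]
Take disjoint subsets $\D_1,\D_2$ of $\D$, each with $k=\lfloor n/2\rfloor$ trajectories. Let $N'_h(x)$ and $N_h(x)$ count the visits to $(h,x)$ in $\D_1$ and $\D_2$, respectively. The only role of $\D_1$ is to fix the number of samples to be used at $(h,x)$:
\begin{equation}\label{eq:m}
m_h(x)=\big\lceil N_h'(x)/3-\iota\big\rceil\lor0 .
\end{equation}
Write $m=m_h(x)$, and let $s'_1,\dots,s'_m$ be the states that follow the first $m$ visits to $(h,x)$ in $\D_2$. For a parameter $\lambda\in\Lambda$, start from $\uv_{H+1}=0$ and compute
\begin{align}
\uq_h(x)&=\Big(r_h(x)+\frac1m\sum_{i=1}^m\uv_{h+1}(s_i')-\frac{\iota}{\lambda m}\Big)\lor0,\label{eq:Q}\\
\uv_h(s)&=\max_{\mu_h}\min_{\nu_h}\ \E_{a\sim\mu_h,\,b\sim\nu_h}\,\uq_h(s,a,b),\label{eq:V}
\end{align}
where $\mu_h$ and $\nu_h$ range over the decision rules at $s$. If $m=0$, we set $\uq_h(x)=0$, so only observed rewards are used. Let $\mu^\lambda$ be the strategy formed by the maximizers in \eqref{eq:V}. The dependence of $\uq$ and $\uv$ on $\lambda$ is left implicit.

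\begin{algorithm}[ht]
\caption{Nash Value Iteration with an Inverse-Count Bonus}
\label{algo}
\begin{algorithmic}
\STATE {\bfseries Input:} dataset $\D$ and confidence parameter $\delta$.
\STATE Compute \eqref{eq:m}. If $m_h(x)>N_h(x)$ for some $(h,x)$, stop and return an arbitrary pair.
\FOR{$\lambda\in\Lambda$}
\STATE Run \eqref{eq:Q} and \eqref{eq:V} for $h=H,\dots,1$. Record $\mu^\lambda$ and its score $L_\lambda=\uv_1(s_1)-\lambda H^2$.
\ENDFOR
\STATE Let $\widehat\mu$ be the strategy $\mu^\lambda$ with the largest score.
\STATE Obtain $\widehat\nu$ in the same way, with rewards $1-r_h$ and the min player as the maximizer.
\STATE {\bfseries Output:} $(\widehat\mu,\widehat\nu)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo} makes $O(\log n)$ passes of value iteration, each of which solves $SH$ one-step zero-sum games.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asp:unilateral}, for every $n\ge2$, Algorithm~\ref{algo} achieves with probability at least $1-\delta$
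\[
\Gap(\widehat\mu,\widehat\nu)\le51\sqrt{KH^3\iota/n}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\epsilon=72HK\iota/n$. Markov's inequality bounds $e^{\pm\lambda\uq_h}$ by one-step exponential moments, and Jensen's inequality carries these bounds through \eqref{eq:V}. This gives
\[
e^{\lambda\uv_1(s_1)}\le\min_\nu\E_{\mu^\lambda,\nu}\,e^{\lambda R},\qquad e^{-\lambda\uv_1(s_1)}\le\max_\nu\E_{\mu^*,\nu}\,e^{-\lambda R}+\epsilon .
\]
Expanding the exponentials yields $V^*-2\lambda H^2-\epsilon/\lambda\le L_\lambda\le V^{\mu^\lambda,*}$, and $\lambda\approx\sqrt\epsilon/H$ gives the rate. The complete proof is in Appendix~\ref{apx:proof}.
\end{proof}

The guarantee \eqref{eq:target} follows by counting the terms in $K$.

\begin{corollary}\label{cor:main}
Under Assumption~\ref{asp:unilateral}, for every $n\ge2$, with probability at least $1-\delta$,
\[
\Gap(\widehat\mu,\widehat\nu)\le51\sqrt{C^*S(A\lor B)H^3\iota/n}\le\tO\Big(\sqrt{C^*SABH^3/n}\Big).
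\]
\end{corollary}

\begin{proof}
If one player is deterministic, then $d_h^\pi$ has at most $S(A\lor B)$ nonzero entries. Hence $K\le C^*S(A\lor B)$.
\end{proof}

\subsection{Minimax Optimal Bounds in Two Special Cases}

The same algorithm attains the two sharper rates of \citet{cui2022a}, again without burn-in. As they observe, these rates match single-agent lower bounds \citep{yin2021,xie2021}.

\begin{corollary}
Under Assumption~\ref{asp:uniform}, $\Gap(\widehat\mu,\widehat\nu)\le51\sqrt{H^3\iota/(nd_m)}$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Each $d_h^\pi$ sums to one, so $K\le1/d_m$.
\end{proof}

For turn-based games we take the NE to be deterministic, as in Appendix~D.2 of \citet{cui2022a}.

\begin{corollary}
In a turn-based game satisfying Assumption~\ref{asp:unilateral}, $\Gap(\widehat\mu,\widehat\nu)\le51\sqrt{C^*SH^3\iota/n}$ with probability at least $1-\delta$.
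\end{corollary}

\begin{proof}
If both players are deterministic, then $d_h^\pi$ has at most $S$ nonzero entries. Hence $K\le C^*S$.
\end{proof}

\section{Conclusion}

We have shown that offline zero-sum Markov games can be solved under unilateral concentration, with the optimal power of the horizon, by an argument that involves no variance. The one device kept from the earlier sharp analyses is subsampling. It would be interesting to know whether \eqref{eq:Q} achieves the same rate when it uses every transition, and whether exponential moments simplify the discounted problem as well.

\begin{thebibliography}{99}
\small

\bibitem[Billingsley(1961)]{billingsley1961}
P.~Billingsley. Statistical methods in Markov chains. \emph{Annals of Mathematical Statistics}, 32:12--40, 1961.

\bibitem[Chen et~al.(2026)]{chen2026}
Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

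\bibitem[Cui and Du(2022a)]{cui2022a}
Q.~Cui and S.~S. Du. When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522, 2022.

\bibitem[Cui and Du(2022b)]{cui2022b}
Q.~Cui and S.~S. Du. Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159, 2022.

\bibitem[Fei et~al.(2021)]{fei2021}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. arXiv:2111.03947, 2021.

\bibitem[Howard and Matheson(1972)]{howard1972}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18:356--369, 1972.

\bibitem[Jin et~al.(2021)]{jin2021}
Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? In \emph{ICML}, 2021.

\bibitem[Lee and Oh(2025)]{lee2025}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

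\bibitem[Li et~al.(2024)]{li2024}
G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52, 2024. arXiv:2204.05275.

\bibitem[O'Donoghue(2021)]{odonoghue2021}
B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds. In \emph{NeurIPS}, 2021.

\bibitem[Rashidinejad et~al.(2021)]{rashidinejad2021}
P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021, 2021.

\bibitem[Shapley(1953)]{shapley1953}
L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem[Xie et~al.(2021)]{xie2021}
T.~Xie, N.~Jiang, H.~Wang, C.~Xiong, and Y.~Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. In \emph{NeurIPS}, 2021.

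\bibitem[Yan et~al.(2024)]{yan2024}
Y.~Yan, G.~Li, Y.~Chen, and J.~Fan. Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044, 2022; revised 2024.

\bibitem[Yin and Wang(2021)]{yin2021}
M.~Yin and Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. arXiv:2110.08695, 2021.

\bibitem[Zhong et~al.(2022)]{zhong2022}
H.~Zhong, W.~Xiong, J.~Tan, L.~Wang, T.~Zhang, Z.~Wang, and Z.~Yang. Pessimistic minimax value iteration: Provably efficient equilibrium learning from offline datasets. arXiv:2202.07511, 2022.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:main}}\label{apx:proof}

We treat the max player. The min player runs the same procedure on a game with the same NEs and the same $K$.

\begin{lemma}\label{lem:conc}
(Concentration) With probability at least $1-\delta$, Algorithm~\ref{algo} does not stop early, and in the runs of both players, for all $\lambda$, $h$ and $x$,
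\begin{equation}\label{eq:conc}
e^{\lambda\uq_h(x)}\le\E\,e^{\lambda Y},\qquad e^{-\lambda\uq_h(x)}\le\E\,e^{-\lambda Y}+\frac{72\,\iota}{n\,d_h^\rho(x)} .
\end{equation}
Here $Y=r_h(x)+\uv_{h+1}(s')$, and the expectations are over $s'\sim P_h(\cdot|x)$ only.
\end{lemma}

\begin{proof}
We use Markov's inequality in the following form:
\begin{equation}\label{eq:markov}
\text{if }\E e^Z\le1,\text{ then }Z\le\iota\text{ except with probability at most }e^{-\iota}.
\end{equation}
We apply it at most $2+4|\Lambda|$ times for each $(h,x)$, so the total failure probability is at most $\delta$. Fix $(h,x)$, drop it from the notation, and write $d=d_h^\rho(x)$.

\emph{Counts.} The counts $N$ and $N'$ are independent and binomial with parameters $k$ and $d$, so $\E e^{tN}=\E e^{tN'}\le\exp(kd(e^t-1))$ for all real $t$. As $e^{1/3}+e^{-1}<2$ and $e^{-1}<1/2$, we may apply \eqref{eq:markov} to $Z=N'/3-N$ and to $Z=kd/2-N'$. With \eqref{eq:m} and $k\ge n/3$, these give, respectively,
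\begin{equation}\label{eq:counts}
m\le N\qquad\text{and}\qquad m+2\iota\ge kd/6\ge nd/18 .
\end{equation}

\emph{Averages.} Generate $\D_2$ in the following standard way \citep{billingsley1961}. For every $(h,x)$, draw in advance an infinite list of independent states from $P_h(\cdot|x)$, independently of the other lists and of $\D_1$. The $i$th visit to $(h,x)$ moves to the $i$th state on its list. No entry is used twice, so $\D_2$ has the correct law. We analyze \eqref{eq:Q}--\eqref{eq:V} run on the first $m_h(x)$ entries of each list. This recursion is always defined, and it coincides with that of the algorithm when \eqref{eq:counts} holds for all $(h,x)$.

Condition on $\D_1$ and on the lists of the timesteps after $h$. Then $m$ and $\uv_{h+1}$ are fixed, and the variables $Y_i=r_h(x)+\uv_{h+1}(s_i')$, $i\le m$, are independent copies of $Y\ge0$. Suppose $m\ge1$, and let $\bar Y$ be their average. For either sign, $Z=\pm\lambda m\bar Y-m\log\E e^{\pm\lambda Y}$ satisfies $\E e^Z=1$, so \eqref{eq:markov} gives
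\[
\pm\lambda\bar Y-\iota/m\le\log\E e^{\pm\lambda Y}.
\]
Recall that $\lambda\uq=(\lambda\bar Y-\iota/m)\lor0$. The plus sign, together with $\E e^{\lambda Y}\ge1$, proves the first inequality in \eqref{eq:conc}. The minus sign gives $\E e^{-\lambda Y}\ge e^{-2\iota/m}e^{-\lambda\uq}$. Since $\uq\ge0$,
\[
e^{-\lambda\uq}-\E e^{-\lambda Y}\le1-e^{-2\iota/m}\le1\land\frac{2\iota}{m}\le\frac{4\iota}{m+2\iota}\le\frac{72\,\iota}{nd},
\]
where the last step is \eqref{eq:counts}. If $m=0$, then $\uq=0$. The first inequality is then clear, and the second holds because the difference above is at most $1\le4\iota/(m+2\iota)$.
\end{proof}

From now on we fix a dataset for which Lemma~\ref{lem:conc} holds, and expectations refer to a fresh trajectory. We use $1+t\le e^t$ for all $t$, and $e^t\le1+t+t^2$ for $|t|\le1$. The latter applies to $t=\pm\lambda R$ because $\lambda\le1/H$.

\begin{lemma}\label{lem:pess}
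(Pessimism) For every $\lambda\in\Lambda$, we have $L_\lambda\le V^{\mu^\lambda,*}$.
\end{lemma}

\begin{proof}
Let $\nu$ be any strategy and $\pi=(\mu^\lambda,\nu)$. By \eqref{eq:V}, $\uv_h(s)\le\E_\pi[\uq_h(x_h)\mid s_h=s]$. Jensen's inequality and \eqref{eq:conc} give
\[
e^{\lambda\uv_h(s)}\le\E_\pi\Big[e^{\lambda r_h(x_h)}\,e^{\lambda\uv_{h+1}(s_{h+1})}\Bigm|s_h=s\Big].
\]
Applying this for $h=1,\dots,H$, we obtain
\[
1+\lambda\uv_1(s_1)\le e^{\lambda\uv_1(s_1)}\le\E_\pi e^{\lambda R}\le1+\lambda V^{\mu^\lambda,\nu}+\lambda^2H^2 .
\]
Rearrange and minimize over $\nu$.
\end{proof}

\begin{lemma}\label{lem:acc}
(Accuracy) For every $\lambda\in\Lambda$, we have $L_\lambda\ge V^*-2\lambda H^2-\epsilon/\lambda$, where $\epsilon=72HK\iota/n$.
\end{lemma}

\begin{proof}
At each $(h,s)$, let $\nu_h$ be a deterministic best response to $\mu_h^*$ for the payoff $\uq_h(s,\cdot,\cdot)$, and let $\pi=(\mu^*,\nu)$. By \eqref{eq:V}, $\uv_h(s)\ge\E_\pi[\uq_h(x_h)\mid s_h=s]$. Jensen's inequality and \eqref{eq:conc} give
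\[
e^{-\lambda\uv_h(s)}\le\E_\pi\Big[e^{-\lambda r_h(x_h)}\,e^{-\lambda\uv_{h+1}(s_{h+1})}+\frac{72\,\iota}{n\,d_h^\rho(x_h)}\Bigm|s_h=s\Big].
\]
Apply this for $h=1,\dots,H$. The error terms are multiplied only by factors $e^{-\lambda r_t(x_t)}\le1$, so
\[
1-\lambda\uv_1(s_1)\le e^{-\lambda\uv_1(s_1)}\le\E_\pi e^{-\lambda R}+\frac{72\,\iota}{n}\sum_{h=1}^H\sum_x\frac{d_h^\pi(x)}{d_h^\rho(x)}\le1-\lambda V^{\mu^*,\nu}+\lambda^2H^2+\epsilon .
\]
The last step holds although $\nu$ depends on the data, because $K$ is a maximum over all deterministic $\nu$. Rearrange and use $V^{\mu^*,\nu}\ge V^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that $V^*-V^{\widehat\mu,*}\le3H\sqrt\epsilon$. This is trivial if $\epsilon\ge1$. Otherwise $1/n\le\sqrt\epsilon<1$, so some $\lambda\in\Lambda$ has $\lambda H=t\sqrt\epsilon$ with $t\in[1/2,1]$. Since $\widehat\mu$ has the largest score, Lemmas~\ref{lem:pess} and~\ref{lem:acc} give
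\[
V^*-V^{\widehat\mu,*}\le V^*-L_\lambda\le2\lambda H^2+\epsilon/\lambda=(2t+1/t)H\sqrt\epsilon\le3H\sqrt\epsilon .
\]
For the game with rewards $1-r_h$, the same bound reads $V^{*,\widehat\nu}-V^*\le3H\sqrt\epsilon$. Adding the two gives $\Gap(\widehat\mu,\widehat\nu)\le6H\sqrt\epsilon\le51\sqrt{KH^3\iota/n}$.
\end{proof}

\section{Why the Algorithm Has to Change}\label{apx:original}

Nothing above depends on this appendix. The last step in the proof of Lemma~C.8 of \citet{cui2022a}, which bounds the sum of the advantage bonuses, discards a factor $(C^*SABH^5/n)^{1/4}$. The condition $n\ge C^*SABH^4$ does not keep this factor bounded. We show that their Algorithm~2 indeed misses \eqref{eq:target} at the lower end of the range.

At timestep $h$, that algorithm uses three batches of $n/(3H)$, $n/3$ and $n/(3H)$ trajectories. Index them by $i\in\{\re,0,1\}$, and write $n_i$ and $\widehat P_i$ for their counts and empirical kernels. With $\ell=\log(HSAB/\delta)$ and a constant $c>0$, the updates of the max player at visited triples are
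\begin{align*}
Q_h^\re&=\big(r_h+\widehat P_\re V_{h+1}^\re-b_\re\big)\lor0, & b_\re&=4H\sqrt{\ell/n_\re},\\
Q_h&=Q_h^\re\lor\Big(r_h+\sum_{i=0}^1(\widehat P_if_i-b_i)\Big), & b_i&=c\Big(\sqrt{\Var_{\widehat P_i}(f_i)\,\ell/n_i}+H\ell/n_i\Big),
\end{align*}
where $f_0=V_{h+1}^\re$ and $f_1=V_{h+1}-V_{h+1}^\re$. Here $V_h^\re$ and $V_h$ are the values of the matrix games $Q_h^\re$ and $Q_h$, and the output plays a maximin strategy of $Q_h$.

\begin{proposition}
Fix any $c>0$. Take $n=300H^4$, and choose $\delta$ so that $\ell=\log^2H$. There are instances with $S=A=B=2$ and $C^*\le32$ on which the output of this algorithm has gap at least $H^{-1/4}/3$, with probability tending to one as $H\to\infty$.
\end{proposition}

For these parameters $n\ge C^*SABH^4$, and the rate in \eqref{eq:target} is $\tO(H^{-1/2})$.

\begin{proof}
\emph{The instance.} The states are $u=s_1$ and $v$. Each player has the actions \emph{stay} and \emph{mix}. Only the action of the max player matters at $u$, and only that of the min player matters at $v$. We name each triple $(s,a,b)$ after the action that matters. Staying keeps the state, and mixing moves to a uniformly random state. Every reward is $1/2$, except that staying at $u$ pays $1/2-g$, where $g=H^{-5/4}$. The NE value from timestep $h$ is $V_h^*=(H-h+1)/2$ at both states.

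Under $\rho$, the max player stays at $u$ with probability $3/4$, and all other choices are uniform and independent. For $h\ge2$, the probability of $v$ lies in $[1/8,1/3]$. We ignore $v$ at $h=1$, where it is unreachable. Each stay triple at $u$ then has probability at least $1/4$, each triple at $v$ has probability at most $1/12$, and every triple has probability at least $1/32$. In particular, $C^*\le32$.

\emph{Concentration.} By Hoeffding's inequality, with probability tending to one, every count is within $10\%$ of its mean and every empirical transition probability is within $\sqrt{(\log H)/n_i}$ of its true value. Assume this, and let $H$ be large. At a stay triple, the empirical kernels are exact and have zero variance. At a mix triple, every function $f$ satisfies
\[
|(\widehat P_i-P_h)f|\le|f(u)-f(v)|\sqrt{(\log H)/n_i},\qquad\Var_{\widehat P_i}(f)=\Theta\big(|f(u)-f(v)|^2\big).
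\]
As $\ell=\log^2H$, each estimation error is at most half of its bonus. Hence $V^\re_h\le V_h\le V^*_h$ and $Q_h\le r_h+P_hV_{h+1}$.

\emph{The bonuses.} We have $b_\re=\Theta(\sqrt{\ell/H})$. So the truncation at zero is inactive and $V_h^*-V_h^\re=\tO(\sqrt H)$. It follows that $|f_i(u)-f_i(v)|=\tO(\sqrt H)$ for $i=0,1$. Therefore $b_0+b_1=\tO(1/H)$, and $V_h^*-V_h=\tO(1)$.

By the bounds on the counts, $b_\re$ is larger by $\Omega(\sqrt{\ell/H})$ at the stay triples of $v$ than at those of $u$, and this difference dominates $g$. The max player may stay at $u$ and the min player may stay at $v$, so $V_h^\re(u)-V_h^\re(v)$ increases by $\Omega(\sqrt{\ell/H})$ with each backward step. For $h\le H/2$, we get $f_0(u)-f_0(v)=\Omega(\sqrt H)$. Since $|V_{h+1}(u)-V_{h+1}(v)|=\tO(1)$, also $|f_1(u)-f_1(v)|=\Omega(\sqrt H)$. Thus both $b_1$ and $b_\re$ are $\Omega(1/H)$ at mix triples, and
\begin{equation}\label{eq:mix}
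Q_h\le r_h+P_hV_{h+1}-\Omega(1/H)\qquad\text{at every mix triple with }h\le H/2 .
\end{equation}

\emph{The output.} At stay triples, $b_0+b_1=\tO(H^{-2})\le g$. Hence $Q_h\ge1/2+V_{h+1}(u)-2g$ at the stay triples of $u$. Let $\Delta_h=V_h(v)-V_h(u)$. The min player may mix at $v$, so $V_h(v)\le1/2+V_{h+1}(u)+\Delta_{h+1}/2$. Therefore $\Delta_h\le2g+\Delta_{h+1}/2$, and $\Delta_h\le4g$ for all $h\ge2$.

For $h\le H/2$, \eqref{eq:mix} now gives $Q_h\le1/2+V_{h+1}(u)+2g-\Omega(1/H)$ at the mix triples of $u$. As $g=o(1/H)$, staying strictly dominates mixing there. The output stays at $u$ for the first $\lfloor H/2\rfloor$ timesteps, so its gap is at least $g\lfloor H/2\rfloor\ge H^{-1/4}/3$.
\end{proof}

\end{document}
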